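# Depth Shortens Undirected Search but Not Directed Search: A Layer–Token Tradeoff for Graph Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent manuscript decides directed reachability on $n$ vertices and $m$ edges with $3m+2$ chain-of-thought tokens and one retrieval per step. The known matching lower bounds use sparse graphs. They leave open whether a decoder with several layers can skip most edges of a dense graph. We show that the answer depends on whether the edges are directed.

We study $L$-layer causal decoders of polylogarithmic size that tolerate inverse-polylogarithmic errors in their attention outputs. Hard attention is a special case. Undirected connectivity has worst-case token complexity $n^{1+2^{-\Theta(L)}}$, up to polylogarithmic factors. Consequently, $\Theta(\log\log n)$ layers are necessary and sufficient for $n\,\mathrm{polylog}\,n$ tokens. Directed reachability needs $m/\mathrm{polylog}\,n$ tokens at every constant depth and every density. All bounds are unconditional.

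## 1 Introduction

A transformer reasons in two stages. Its layers first process the prompt in parallel, and it then generates chain-of-thought (CoT) tokens one at a time. Graph search is a basic test of how much sequential work the first stage can save.

Tomlinson et al. (2026) proved that reachability takes $\Omega(m)$ tokens in the bounded-attention prefix oracle (BAPO) model of Schnabel et al. (2025). Anonymous (2026) matched this with a threaded depth-first search (DFS) of $3m+2$ tokens. The lower bound, however, uses graphs with $m\approx n$. A dense graph has order $n^2$ edges, and fewer than $n$ of them belong to the search tree. Moreover, threaded DFS retrieves raw edge tokens, as a one-layer decoder would. A deeper decoder could mark edges as redundant before generating anything. We determine how far this can go.

**Main result.** Let $\mathrm{TC}_L(n,m)$ be the least worst-case number of tokens used by a small $L$-layer decoder, as defined in Section 3. There is an absolute $c>0$ such that, for every fixed $L$ and all $m\le n^2$, undirected connectivity satisfies

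$$\widetilde\Omega\Big(\min\big\{m,\;n^{1+1/(2^L-1)}\big\}\Big)\;\le\;\mathrm{TC}^{\rm CONN}_L(n,m)\;\le\;\widetilde O\Big(\min\big\{m,\;n^{1+2^{-c(L-1)}}\big\}\Big). \tag{1}$$

Directed reachability satisfies

$$\mathrm{TC}^{\rm REACH}_L(n,m)=\widetilde\Theta(m). \tag{2}$$

Tildes hide powers of $\log n$.

**Contributions.**

(i) With one hard head per layer, $O(Ln^{1+1/L})$ tokens decide connectivity. Two layers therefore already beat every small one-layer decoder by a polynomial factor.

(ii) With $O(\log(1/\delta))$ layers, $\widetilde O(n^{1+\delta})$ tokens suffice, deterministically and for every edge order.

(iii) A layer-elimination lemma shows that this depth is optimal up to a constant factor. The lower bound allows arbitrary scores and feed-forward maps, sampled decoding, and continuous thoughts.

(iv) The same lemma shows that constant depth saves no polynomial factor on directed graphs.

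## 2 Related Work and Open-Problem Provenance

### 2.1 CoT length for graph search

Merrill & Sabharwal (2024) solve directed reachability in quadratically many steps. Zhu et al. (2025) record as open whether fewer discrete steps suffice. Equation (2) says that for small decoders they do not, apart from polylogarithmic factors. Amiri et al. (2025) prove a lower bound linear in the input length for multilayer hard attention. Their instances encode parity in sparse graphs, so the bound is only nearly linear in $n$.

Faster constructions keep a vector indexed by all vertices in the hidden state (Zhu et al., 2025; Dutta et al., 2026). Our states have polylogarithmic size. Other depth separations concern model size (Chen et al., 2024; Ma & Sojoudi, 2026) or computation without CoT (Sanford et al., 2024). Barceló et al. (2025) characterize CoT length for one hard-attention layer.

We know of no earlier lower bound for graph search in multilayer decoders that is polynomially larger than $n$. Nor do we know an earlier upper bound for small decoders that is polynomially smaller than $m$.

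### 2.2 Borrowed ideas

Our generation stage is the threaded DFS of Anonymous (2026). The rewiring in Section 4 is in the spirit of the star operations of Kiveris et al. (2014). Doubly exponential contraction comes from Andoni et al. (2018), and Coy & Czumaj (2022) derandomize parallel connectivity by searching for good seeds. Section 5 adapts these two ideas to causal attention.

Fixing inputs to distract attention heads goes back to Hahn (2020). A loss that squares with every layer also appears in the deterministic restrictions of Chaudhuri & Radhakrishnan (1996). The new difficulty here is that we must fix polynomially more edges than there are vertices while keeping the graph disconnected. The contrast between (1) and (2) has a precedent in logic (Ajtai & Fagin, 1990).

## 3 Model and Notation

### 3.1 Graph encoding

We use the encoding of Anonymous (2026). An input is $e_1\cdots e_m\,s\,t$, where $e_i\in[n]^2$ and $s,t\in[n]$. Edge order is arbitrary, and loops and repetitions are allowed. We assume $n\ge2$ and $1\le m\le n^2$. REACH asks for a directed path from $s$ to $t$. CONN asks for a path when directions are ignored.

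### 3.2 Decoders

A decoder may depend on $(n,m)$. At layer $\ell\in\{0,\dots,L\}$, position $i$ has a state $h_i^\ell\in\{0,1\}^k$. The state $h_i^0$ is a function of $i$ and its token. Each of the $H$ heads of layer $\ell+1$ outputs

$$\frac{\sum_{j\le i}w(i,h_i^\ell,j,h_j^\ell)\,v(j,h_j^\ell)}{\sum_{j\le i}w(i,h_i^\ell,j,h_j^\ell)}, \tag{3}$$

where $w>0$ and $v\in[-1,1]^k$ are arbitrary functions belonging to that head. The state $h_i^{\ell+1}$ is an arbitrary function of $i$, $h_i^\ell$ and the head outputs. The next token is a function of the last position's final state and a random tape.

Fix $0<\eta\le1$. In an *$\eta$-run*, each output (3) may be replaced by any vector within distance $\eta$ in the maximum norm. The decoder solves a problem in $T$ tokens if, on every input and with probability at least $2/3$ over the tape, every $\eta$-run emits the correct answer within $T$ tokens. The answer counts as a token.

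The decoder is *small* if $k$, $H$ and $1/\eta$ are polylogarithmic in $n$. Our lower bounds hold for all parameter values and are stated in terms of

$$\beta=2^LkH\eta^{-1}\log_2 n. \tag{4}$$

Our upper bounds are deterministic and have $\eta=1/10$.

### 3.3 What the model contains

Softmax attention is the case $w=\exp(\text{score})$, with $k$ equal to width times precision. The vocabulary is unrestricted, so a generated token may be an entire state.

A *hard head* returns the state and position that maximize a score, with ties broken by position. To realize it, give the maximizer $99\%$ of the weight and use signed bits as values. The signs of the output then recover the maximizer in every $1/10$-run.

Hard-attention transformers thus need no tolerance assumption. With a polynomial vocabulary they also need no bound on width or precision, because each activation is determined by $(H+1)^L$ position–token pairs.

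## 4 A Sparsify-Then-Search Lemma

We use the following result (Anonymous, 2026, Section 6, Theorem 11, and the proof of Theorem 12). Threaded DFS decides reachability within $3e+2$ tokens, where $e$ is the number of *distinct* arcs. Each token is determined by the preceding token and one top-scoring retrieval from the context.

**Lemma 1.** *Suppose that after $L-1$ layers the edge positions store at most $F$ distinct edges in total, and these edges have the same connected components as the input. Then one further layer, with one hard head, decides CONN in $6F+2$ tokens.*

*Proof.* Let every state retain its token and position. Run threaded DFS on both orientations of the stored edges. The score of an edge position is the largest DFS score of an arc stored there, and all other positions keep their DFS scores. The retrieved state then contains a top-scoring item. □

**Theorem 2.** *For every $L$, a decoder with $L$ layers, one hard head per layer and $k=O(L\log n)$ decides CONN in $6Ln\lceil n^{1/L}\rceil+2$ tokens.*

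*Proof.* Write vertex names as $L$ digits in base $K=\lceil n^{1/L}\rceil$. On entering layer $\ell<L$, every edge position holds a current pair $(a,b)$ whose names agree in the first $\ell-1$ digits. Initially this is its input edge.

The position retrieves the earliest current pair $(a,c)$ in which $c$ agrees with $b$ in the first $\ell$ digits. Its own pair qualifies, so one exists. It stores $\{a,c\}$ and replaces its current pair by $(c,b)$. This preserves the components of the stored and current edges taken together.

In one layer, at most $K$ different vertices $c$ are retrieved for each $a$. The layer therefore stores at most $nK$ distinct edges. After layer $L-1$, at most $nK$ distinct current pairs remain. Store those too and apply Lemma 1. □

## 5 Doubly Exponential Contraction

### 5.1 Parallel programs inside a causal prompt

A *round program* runs on indexed processors with polylogarithmic memories. In each round, a processor makes $O(1)$ requests about the memories left by the previous round.

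- A *selection* returns a memory that maximizes a key.
- An *estimate* approximates, within a factor $4$, a sum of nonnegative integers of size $n^{O(1)}$, one for each memory. A zero sum is reported as zero.

Keys and summands may depend on the requesting processor's index and memory.

**Lemma 3.** *Let $B\ge n$ be polynomial in $n$, and let $R=O(\log\log n)$. Suppose an $R$-round program with $O((m'+B)\log n)$ processors turns any list of $m'\le m$ edges into at most $F$ distinct edges with the same components. Then a small decoder with $R+2$ layers decides CONN in $O(F\log n+B)$ tokens.*

*Proof.* Cut the edge list into $O(\log n)$ blocks, each being the first half of what remains. Stop when fewer than $4B$ positions remain. These positions form the last block, and their edges are stored unchanged.

Every other block is processed by the positions of its successor. Divide the successor into $R+1$ consecutive segments. In layer 1, segment 0 loads the block's edges. In layer $r+1$, segment $r$ executes round $r$ by attending to segment $r-1$. All attention points backwards, and each position simulates $O(R\log n)$ processors. A selection takes one hard head.

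To estimate a sum $S$, use one head for each $r=-1,0,\dots,O(\log n)$. Position 1, which simulates no processor, has weight $2^r$ and value $0$. Every other position has value $1$, and its weight is the total of its summands. Zero weights are replaced by negligible ones.

The output is $S/(S+2^r)$ up to error $1/9$. If $S=0$, no output reaches $1/2$. Otherwise some output does, and the largest such $r$ satisfies $\frac7{11}2^r\le S<\frac{22}{7}2^r$. Report $\lceil2^r\rceil$. Lemma 1 supplies the last layer. □

### 5.2 A short list of seeds

**Lemma 4.** *Let $g\ge2$, $1\le u\le n$ and $J=\lceil12g^3\ln n\rceil$. There are sets $S_z\subseteq[n]$ and maps $\pi_z:[n]\to[ug]$, for $z\in[J]$, such that:*

*(a) each vertex lies in at most $2J/g$ of the sets;*

*(b) each set of $g^2$ vertices is disjoint from at most $2J/g$ of the sets;*

*(c) each $U\subseteq[n]$ with $|U|\le u$ satisfies $\sum_z(|U|-|\pi_z(U)|)\le2Ju/g$.*

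*Proof.* Put each vertex in each $S_z$ with probability $1/g$, and choose the maps uniformly. The counts in (a) and (b) are dominated by binomials of mean $J/g$. Exposing hash values one at a time shows that the count in (c) is dominated by a binomial of mean $Ju/g$.

The respective failure probabilities are at most $e^{-J/(3g)}$, $e^{-J/(3g)}$ and $e^{-Ju/(3g)}$. A union bound over $n$, $n^{g^2}$ and $(n+1)^u$ choices completes the proof. □

### 5.3 The construction

**Theorem 5.** *For $1/\log_2n\le\delta\le1/2$, a small decoder with $O(\log(1/\delta))$ layers decides CONN in $O(n^{1+\delta}\log n\,\log(1/\delta))$ tokens.*

*Proof.* Put $B=\lceil Cn^{1+\delta}\rceil$ for a large constant $C$. We describe a round program that works in phases. It maintains stored edges and current edges, which together have the original components.

A vertex is *active* if it meets a current edge. Let $u$ bound the number of active vertices, with $u=n$ initially. A phase uses Lemma 4 with $g=\lfloor(B/u)^{1/4}\rfloor$ and has three steps.

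1. *Classify.* Remove loops and duplicates, and hold each current edge in both orientations. The first processor holding an arc out of $a$ represents $a$. It estimates the degree of $a$ and declares $a$ *heavy* if the estimate is at least $4g^2$. Heavy vertices have degree at least $g^2$. The others, called *light*, have degree below $16g^2$.

2. *Choose a seed.* Call an active vertex $a$ *costly* for $z$ if at least one of the following holds:
   - $a\in S_z$;
   - $a$ is heavy and has no neighbor in $S_z$;
   - a smaller active vertex has the same $\pi_z$-value.

   By Lemma 4, some seed has at most $6u/g$ costly vertices.

   Assign one processor to each $(z,y)\in[J]\times[ug]$, which takes $O(B\log n)$ processors. It selects the smallest active vertex in $\pi_z^{-1}(y)$, if there is one, and tests by another selection whether that vertex is costly. It also estimates the number of other active vertices in $\pi_z^{-1}(y)$, all of which are costly.

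   One processor per seed then estimates the total, obtaining the number of costly vertices within a factor $16$. All processors select the seed with the smallest estimate. This seed has at most $16^2\cdot6u/g=1536u/g$ costly vertices.

3. *Contract.* Move every current edge with a light endpoint to the stored set. A heavy vertex $a$ with a neighbor in $S_z$ selects one such neighbor $p(a)$ and stores $\{a,p(a)\}$. Any other heavy vertex sets $p(a)=a$. Replace each remaining edge $\{a,b\}$ by $\{p(a),p(b)\}$.

A phase takes $O(1)$ rounds, preserves components, and stores at most $16ug^2+u=O(B)$ edges. Every vertex that remains active was costly. For large $C$, the ratio $B/u$ therefore grows to at least $(B/u)^{9/8}$.

After $O(\log(1/\delta))$ phases we have $B/u\ge n$. At most $u^2\le B$ distinct current edges then remain, and we store them. Apply Lemma 3. □

The upper bound in (1) follows from Theorem 5 for large $L$, Theorem 2 for the remaining $L$, and plain threaded DFS for small $m$.

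## 6 A Layer-Elimination Lemma

We now fix an arbitrary decoder that uses $T\le m$ tokens, and build a hard input one layer at a time. At each stage, most edges that could still be inserted affect few positions, and most pairs of them do not interact.

### 6.1 Candidates and tables

Take a vertex set $V$ that excludes $s$ and $t$. Call the token $(s,s)$ a *blank*. Our inputs have four consecutive parts: leading blanks, $M$ *slots*, $|V|$ closing edge tokens, and $s,t$. By causality, the states of the leading blanks do not depend on the rest. We always compute them exactly.

A *candidate* $(i,u,v)\in\Omega=[M]\times V^2$ proposes to write $(u,v)$ in slot $i$. Slots without an edge hold blanks. Let $\mu$ be the uniform probability measure on $\Omega$. For a function $\psi$, write $\mu(\psi)$ for its mean and $\psi(R)=\sum_{e\in R}\psi(e)$.

**Definition 6.** *A $\theta$-table for layer $\ell$ consists of:*

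- *a set $A\subseteq\Omega$ of live candidates;*
- *a symmetric, reflexive conflict relation on $A$, in which every neighborhood $\mathcal N(e)$ has measure at most $\theta$;*
- *a footprint $\Phi(e)\subseteq[M]$ for each $e\in A$, such that candidates with intersecting footprints conflict;*
- *a default layer-$\ell$ state for each slot, and an alternative state for each pair $(e,j)$ with $j\in\Phi(e)$.*

*A set $R\subseteq A$ is conflict-free if no two distinct members conflict. For such a set, $h^\ell(R)$ is the default sequence with the alternative states of each $e\in R$ written on $\Phi(e)$.*

The candidates whose footprints contain a given slot conflict pairwise, so they have measure at most $\theta$.

For layer 0, take $A=\Omega$ and let each candidate's footprint be its own slot. Two candidates conflict when they share a slot. The default and alternative states are those of the blank and the proposed edge. This is a $\theta$-table for every $\theta\ge1/M$.

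For a large absolute constant $C_0$, set

$$\kappa=C_0\beta,\qquad \gamma=10^{-L-3},\qquad \alpha=\frac{\eta}{16\kappa L}.$$

For a $\theta$-table with $1/M\le\theta\le\gamma$, also set

$$\zeta=\frac{100\kappa\theta}{\gamma},\qquad \xi=\theta+\frac{5H\zeta}{\alpha},\qquad \theta'=\frac{4M\xi^2}{\gamma}. \tag{5}$$

We use Bernstein's inequality in the following form. If $S$ is a sum of independent variables in $[0,b]$, then

$$|S-\mathbb ES|\le\tfrac14\mathbb ES+3b\kappa \tag{6}$$

except with probability $2e^{-\kappa}$. Every union bound below ranges over at most $2^kHLn^{O(1)}$ such events, so it succeeds when $C_0$ is large.

### 6.2 Impact on a lookup

A *lookup* of layer $\ell+1$ is a position $i$, a possible state at $i$, and a head. Counting generated positions, there are at most $4n^22^kH$ lookups.

Evaluate a lookup on a sequence of layer-$\ell$ states, and let $W$ be the denominator in (3). For $f\in A$, let $W^-(f)$ be the weight of the states now on $\Phi(f)$. Let $W^+(f)$ be the weight of the alternative states of $f$. Both count only positions up to $i$, and $W^+(f)$ does not depend on the sequence. The *impact* of $f$ is

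$$\iota(f)=\min\Big\{1,\frac{W^-(f)+W^+(f)}W\Big\}, \tag{7}$$

and we put $\iota=0$ outside $A$.

**Lemma 7.** *If candidates with disjoint footprints have total impact at most $\eta/4$, then writing their alternative states changes the lookup's output by at most $\eta$.*

*Proof.* Center the values at the old output. They now have norm at most $2$, so the new numerator has norm at most $\eta W/2$. The new denominator is at least $3W/4$. □

### 6.3 Sampling without connecting the graph

We will insert edges only between vertices of the same color. The next lemma shows that this restriction barely distorts $\mu$.

**Lemma 8.** *Partition $V$ into classes of size at most $2|V|/q$. Give each class an independent uniform color in $[q']$, where $q'\le q/(24\kappa)$. Let $\chi$ indicate the monochromatic candidates. Let $\phi:\Omega\to[0,1]$ vanish on candidates with both endpoints in one class. Except with probability $n^{O(1)}e^{-\kappa}$, each color covers at most $3|V|/(2q')$ vertices, and*

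$$|q'\mu(\phi\chi)-\mu(\phi)|\le\tfrac12\mu(\phi)+\kappa^3q'/q^2. \tag{8}$$

*Proof.* The size bound follows from (6) with $b=2/q$.

Number the classes in binary. Group the ordered pairs of distinct classes by the first bit in which they differ and by the value of that bit in the first class. This gives at most $2\lceil\log_2n\rceil$ groups. Within one group, no class occurs both as a first entry and as a second entry.

Fix a group. Let $x_{ab}\le4/q^2$ be the contribution of its pair $(a,b)$ to $\mu(\phi)$, and put $x_a=\sum_bx_{ab}$ and $\tau=4q'/q^2$. Expose the colors of the second entries, and define

$$r(a,c)=q'\sum_{b\text{ of color }c}x_{ab}.$$

By (6), $|r(a,c)-x_a|\le x_a/4+3\tau\kappa$ for all $a$ and $c$. The group contributes $\sum_ar(a,\mathrm{color}(a))$ to $q'\mu(\phi\chi)$.

If $x_a\ge12\tau\kappa$, the term for $a$ is within $x_a/2$ of $x_a$, whatever color $a$ receives. The remaining terms are independent, lie in $[0,18\tau\kappa]$, and have means exactly $x_a$. By (6), their sum deviates by at most a quarter of its mean plus $54\tau\kappa^2$.

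Summing over the groups gives (8), since $\kappa\ge432\lceil\log_2n\rceil$. □

**Lemma 9.** *Take a $\theta$-table with $1/M\le\theta\le\gamma$, and a partition as in Lemma 8 with $\kappa^3q'/q^2\le\theta$. Assume no live candidate has both endpoints in one class. Let $\Psi$ be a family of $Ln^{O(1)}$ functions $\Omega\to[0,1]$, each of mean at most $\theta$.*

*Then there is a coloring that satisfies the conclusions of Lemma 8 for $\phi=\mathbf 1_A$, together with a conflict-free set $Y$ of at most $\gamma/\theta$ monochromatic live candidates, such that:*

*(a) $\psi(Y)\le4\kappa$ for every $\psi\in\Psi$;*

*(b) every lookup of layer $\ell+1$ has $\mu(\iota)\le5\zeta$ whenever the slots carry $h^\ell(R)$ for a conflict-free $R\supseteq Y$.*

*Proof.* For each lookup, sort $A$ by decreasing $W^+$. Cut the list into groups of $\lceil\zeta|\Omega|\rceil$ candidates, possibly followed by one smaller group. Every full group has measure between $\zeta$ and $2\zeta$.

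*Choosing the coloring.* Apply Lemma 8 simultaneously to the indicators of $A$, of all full groups and of all $\mathcal N(e)$, and to the functions $\psi\mathbf 1_A$. Define a measure on $A$ by $\nu(\phi)=\frac{q'}2\mu(\phi\chi\mathbf 1_A)$. Then

$$\nu(A)\le1,\qquad \nu(\mathcal N(e))\le2\theta,\qquad \nu(\psi)\le2\theta,\qquad \nu(Z)\ge\zeta/5$$

for every full group $Z$.

*Choosing $Y$.* Make $\lfloor\gamma/\theta\rfloor$ independent draws from $\nu$, drawing nothing with the remaining probability. Let $Y$ consist of the draws that conflict with no earlier draw. Property (a) follows from (6).

We claim that $Y$ meets every full group $Z$. For one draw $e$, the variable $\nu(Z\cap\mathcal N(e))$ lies in $[0,2\theta]$. By symmetry of conflict, its mean is at most $2\theta\nu(Z)$. By (6), all draws together conflict with a part of $Z$ whose $\nu$-measure is at most

$$\tfrac52\gamma\nu(Z)+6\theta\kappa\le\tfrac12\nu(Z).$$

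As long as this bound holds for the draws made so far, the next draw joins $Y\cap Z$ with conditional probability at least $\nu(Z)/2$. The probability that the bound holds throughout and $Y$ misses $Z$ is thus at most $\exp(-\lfloor\gamma/\theta\rfloor\zeta/10)\le e^{-5\kappa}$. By a union bound, we may fix a $Y$ that satisfies both the claim and (a).

*Bounding the impact.* Fix a lookup, and pick one member of $Y$ in each full group. That member has $W^+$ at least as large as any candidate in the next group. The chosen members have disjoint footprints and their alternative states are present, so their values of $W^+$ sum to at most $W$. Treating the first group separately,

$$\int_A\min\{1,W^+/W\}\,d\mu\le2\zeta+2\zeta.$$

Each slot lies in footprints of measure at most $\theta$, so $\int_AW^-/W\,d\mu\le\theta$. This proves (b). □

### 6.4 Passing to the next layer

**Lemma 10.** *Let $Y$ be given by Lemma 9. There is a $\theta'$-table for layer $\ell+1$, with live set $A'\subseteq A$, and a family $\Psi'$ of $n^{O(1)}$ functions $\Omega\to[0,1]$ of mean at most $\theta'$, such that:*

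*(a) $\mu(A\setminus A')\le2\gamma$;*

*(b) if $R\subseteq A'$ is conflict-free in the new table, then $Y\cup R$ is conflict-free in the old one;*

*(c) if also $\psi(R)\le4\kappa L$ for all $\psi\in\Psi'$, then an $\eta$-run of layer $\ell+1$ can turn $h^\ell(Y\cup R)$ into $h^{\ell+1}(R)$.*

*Proof.* Delete the candidates that conflict with $Y$, and call the remaining set $A^\circ$. This loses measure at most $\gamma$. Below, $e$ ranges over $A^\circ\cup\{\varnothing\}$, and $Y+\varnothing$ means $Y$.

Slot $i$ makes $H$ lookups on the sequence $h^\ell(Y+e)$. Let $\iota_{i,e}(f)$ be the largest impact of $f$ on these lookups, and put

$$\psi_{i,e}=\min\{1,\iota_{i,e}/\alpha\}.$$

These functions form $\Psi'$. By Lemma 9(b), $\mu(\psi_{i,e})\le5H\zeta/\alpha\le\xi\le\theta'$.

*Footprints and states.* For $e\in A^\circ$, set

$$\Phi'(e)=\Phi(e)\cup\{i:\psi_{i,\varnothing}(e)=1\}.$$

Each slot lies in new footprints of measure at most $\xi$. Obtain the new default states by applying layer $\ell+1$ exactly to $h^\ell(Y)$. Obtain the alternative states of $e$ by applying it exactly to $h^\ell(Y+e)$.

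*Conflicts.* Declare that $e,f\in A^\circ$ conflict in any of three cases:

1. They conflicted before. Such pairs have $\mu\times\mu$-measure at most $\theta$.
2. Their new footprints intersect. Such pairs have measure at most $M\xi^2$.
3. We have $\psi_{i,e}(f)=1$ for some $i\in\Phi'(e)$, or the same with $e$ and $f$ exchanged. Since $\int_{A^\circ}|\Phi'|\,d\mu\le M\xi$, such pairs have measure at most $2M\xi^2$.

As $M\xi\ge1$, the total is at most $4M\xi^2=\gamma\theta'$. Delete the candidates whose neighborhoods have measure above $\theta'$. By Markov's inequality this loses at most $\gamma$. We obtain a $\theta'$-table that satisfies (a) and (b).

*Validity.* Fix $R$ as in (c) and a slot $i$. Let $e$ be the unique member of $R$ with $i\in\Phi'(e)$, or $\varnothing$ if there is none. Slot $i$ has the same state in $h^\ell(Y\cup R)$ as in $h^\ell(Y+e)$, so it makes the same lookups.

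Every other $f\in R$ has $\psi_{i,e}(f)<1$. If $e=\varnothing$, this holds by the definition of $\Phi'$, and otherwise by case 3. The total impact of these candidates on each lookup is therefore at most $\alpha\psi_{i,e}(R)\le\eta/4$.

By Lemma 7, the exact head outputs for $Y+e$ are permitted outputs for $Y\cup R$. They produce the state that $h^{\ell+1}(R)$ assigns to slot $i$. □

## 7 Token Complexity

Both applications have $|V|=2M/D$ for an integer $D\le M$ with

$$D\ge\beta^{C_12^L}, \tag{9}$$

where $C_1$ is a large absolute constant.

Start from the layer-0 table with $\theta_0=\kappa^3/M$, and apply Lemmas 9 and 10 for $\ell=0,\dots,L-1$. At each step, let $\Psi$ contain all functions produced by earlier steps. We may delete live candidates between steps, since this preserves every stated property.

Step $\ell$ produces a set $Y_{\ell+1}$ and a $\theta_{\ell+1}$-table with live set $A_{\ell+1}$. By (5), $M\theta_{\ell+1}\le(\beta^{O(1)}M\theta_\ell)^2$. Hence

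$$\theta_0\le\cdots\le\theta_L\le\beta^{O(2^L)}/M\le\gamma. \tag{10}$$

Write $X=Y_1\cup\cdots\cup Y_L$.

**Lemma 11.** *Let $P\subseteq A_L$ have measure at least $10^{-L-1}$. Suppose that, for some fixed closing tokens, filling the slots with $X$ gives a no-instance, and filling them with $X+e$ gives a yes-instance for every $e\in P$. Then $T\ge M/\beta^{O(2^L)}$.*

*Proof.* Put $R_\ell=Y_{\ell+1}\cup\cdots\cup Y_L$, and let $e\in P$. By Lemma 10(b) and downward induction, $R_\ell+e$ is conflict-free in table $\ell$. For $\ell=0$, this says that $X+e$ uses distinct slots.

Every function $\psi$ produced together with table $\ell\ge1$ satisfies $\psi(R_\ell+e)\le4\kappa(L-1)+1$, by Lemma 9(a). By Lemma 10(c), the sequences $h^\ell(R_\ell)$, for $\ell=0,\dots,L$, therefore form an $\eta$-run on the slots of input $X$. Likewise, the sequences $h^\ell(R_\ell+e)$ form an $\eta$-run on the slots of input $X+e$.

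Fix a tape, and extend the first run exactly through the closing tokens, $s$, $t$ and at most $T$ generated tokens. These positions make at most $LH(|V|+2+T)$ lookups. By Lemma 9(b) and (5), each lookup has mean impact at most $\theta_L$.

Call $e\in P$ *unnoticed* on this tape if its impact on every one of these lookups is at most $\eta/4$. By Markov's inequality, the noticed candidates have measure at most

$$4LH(|V|+2+T)\,\theta_L/\eta. \tag{11}$$

If $e$ is unnoticed, Lemma 7 shows that the same later states and tokens also extend the run on $X+e$. The decoder then fails on one of the two inputs with this tape.

Suppose (11) were less than $\mu(P)/3$. By averaging, some $e\in P$ would be unnoticed with probability greater than $2/3$ over the tape. But the decoder succeeds on both inputs with probability at least $1/3$, a contradiction.

By (10), it follows that $|V|+2+T\ge M/\beta^{O(2^L)}$. Finally, $|V|+2\le4M/D$ is at most half of this bound when $C_1$ is large. □

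**Theorem 12.** *Every decoder that decides CONN in $T$ tokens satisfies*

$$T\ge\frac{\min\{m,\;n^{1+1/(2^L-1)}\}}{\beta^{O(4^L)}}. \tag{12}$$

*Proof.* Let $D\ge0$ be the largest integer such that $2D^{2^L-1}+2\le n$ and $D^{2^L}+2D^{2^L-1}\le m$. The numerator of (12) is at most $16(D+1)^{2^L}$. If (9) fails, the theorem follows from $T\ge1$. Assume (9), and set

$$M=D^{2^L},\qquad q_\ell=2D^{2^L-2^\ell},\qquad |V|=q_0. \tag{13}$$

Then $q_{\ell+1}/q_\ell^2=1/(2M)$, $q_\ell/q_{\ell+1}\ge D\ge24\kappa$, and $q_L=2$.

Begin with the partition of $V$ into singletons. Before step $\ell$, all classes have size at most $2|V|/q_\ell$. Delete the live candidates with both endpoints in one class, losing measure at most $2/q_\ell\le1/D\le\gamma$. Apply Lemmas 9 and 10 with $(q,q')=(q_\ell,q_{\ell+1})$, and use the resulting color classes as the next partition.

The partitions only become coarser, so no edge of $X$ joins the two final classes. Use the closing tokens to join every vertex of one class to $s$ and every vertex of the other to $t$. Then $X$ is a no-instance, and any additional edge between the classes makes it a yes-instance.

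Each final class contains between one quarter and three quarters of $V$. The live candidates that cross therefore have measure at least $3/8-3L\gamma\ge1/3$. Apply Lemma 11. □

This completes the proof of (1).

**Corollary 13.** *For small decoders, $\Theta(\log\log n)$ layers are necessary and sufficient to decide CONN in $n\,\mathrm{polylog}\,n$ tokens for all $m\le n^2$. Also, for some absolute constant $C$ and every fixed $L$, depth $CL$ uses polynomially fewer tokens than depth $L$ when $m=n^2$.*

*Proof.* For sufficiency, take $\delta=1/\log_2n$ in Theorem 5. For necessity, let $L\le\frac14\log_2\log_2n$ and $m=n^2$. Then (12) gives

$$\log_2(T/n)\ge(\log_2n)^{3/4}-O\big(\sqrt{\log n}\,\log\log n\big),$$

which is $\omega(\log\log n)$. The second statement follows from (1). □

## 8 Directed Reachability

In an undirected graph, an inserted edge forces its endpoints to stay in one class forever. In a directed graph we can return to singleton classes after every layer.

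**Theorem 14.** *Every decoder that decides REACH in $T$ tokens, with $m\le n^2$, satisfies $T\ge m/\beta^{O(2^L)}$.*

*Proof.* Let $D\ge0$ be the largest integer with $2D+2\le n$ and $D^2+2D\le m$. Then $m=O((D+1)^2)$, so we may again assume (9). Put $M=D^2$, and let $V$ have a left half and a right half, each of size $D$. Initially keep only the candidates directed from left to right.

We maintain $\mu(A_\ell)\ge10^{-\ell-1}$. At every step, apply Lemma 9 to the singleton partition with $(q,q')=(2D,2)$, so that $q'/q^2=1/(2M)$.

By (8) for $\mathbf 1_{A_\ell}$, the bichromatic live candidates have measure at least $\mu(A_\ell)/4-\theta_\ell/2$. Hence there is an ordered pair of distinct colors $(a_\ell,b_\ell)$ that occurs on live candidates of measure at least $\mu(A_\ell)/8-\gamma$. After applying Lemma 10, keep only the candidates with these colors. Their measure is at least $\mu(A_\ell)/8-3\gamma\ge10^{-\ell-2}$.

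Let $U$ be the set of left vertices that received color $a_\ell$ at every step $\ell$. Let $U'$ be the set of right vertices that received color $b_\ell$ at every step. Use the closing tokens for arcs from $s$ to $U$ and from $U'$ to $t$, leaving the others blank.

All edges in slots run from left to right, so $t$ is reachable exactly when some slot holds an edge of $U\times U'$. Each edge of $X$ was monochromatic at some step and thus lies outside $U\times U'$. Every candidate in $A_L$ lies inside it. Apply Lemma 11 with $P=A_L$. □

Together with threaded DFS, this proves (2). In the hard instances, every simple path has at most three edges.

## 9 Discussion

### 9.1 Why depth acts doubly exponentially

In (13), the number of slots per class, $M/q_\ell$, is squared at each layer, up to a constant factor. Hiding edges from one more layer forces the adversary to merge classes at this rate. The construction in Theorem 5 raises the corresponding ratio $B/u$ to a fixed power in $O(1)$ layers. Both processes last $\Theta(\log(1/\delta))$ layers when the initial ratio is $n^\delta$.

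### 9.2 Interpretation for LLM reasoning systems

In this model, processing the prompt can shorten reasoning about a symmetric relation by a polynomial factor. Entities already known to be equivalent can be replaced by one representative, and redundant facts then become duplicates. For a directed relation, no constant number of layers achieves such a saving. One layer and one retrieval per step are already optimal up to polylogarithmic factors.

### 9.3 Limitations

We determine the exponent as $1+2^{-\Theta(L)}$, but not the constant inside $\Theta$. The logarithmic factors in the lower bounds grow rapidly with $L$.

The lower bounds cover hard attention and error-tolerant softmax attention. They do not cover decoders that rely on attention averages accurate to $1/\mathrm{poly}(n)$. They are worst-case bounds: the hard input depends on the decoder and uses the loops and repetitions that the encoding allows.

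The upper bounds are nonuniform and use unrestricted score and update functions. We make no claim that training finds them.
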